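\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\thetah}{\widehat{\theta}}
\newcommand{\Gammabar}{\overline{\Gamma}}
\newcommand{\epst}{\widetilde{\epsilon}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Convergence Rate of\\ Active Maximum Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner chooses which examples in a pool to have labelled. A theorem of
Chaudhuri, Kakade, Netrapalli and Sanghavi says that for maximum likelihood
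estimation, two rounds of queries do as well as the best sampling distribution,
up to lower order terms. Their argument rests on a general lemma about empirical
risk minimizers whose proof is omitted.

We give a short and complete proof. We compare the estimate with a single Newton
step, whose covariance given the queried examples is known exactly. One
contraction argument covers both rounds and both the upper and the lower bound.
We obtain the original error terms, with a smaller leading factor in the upper
bound.

The printed statement needs three corrections: a factor $1/2$, a constraint on
the sampling weights, and a factor in the first-round sample size. We prove the
corrected statement and show that it fails if any one correction is left out.
\end{abstract}

\section{Introduction}

In active maximum likelihood estimation, a learner holds a pool $U$ of unlabelled
examples whose labels follow a model $p(y|x,\theta^*)$. It queries a limited
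number of labels, and is judged by the expected log-likelihood of its estimate
over the whole pool. If $m$ queries are drawn from a distribution $\Gamma$, the
error is governed by $\Tr(I_\Gamma^{-1}I_U)/m$, where $I_\Gamma$ and $I_U$ are
Fisher information matrices at $\theta^*$. The best $\Gamma$ thus depends on the
unknown parameter. Chaudhuri, Kakade, Netrapalli and Sanghavi~\cite{CKNS} choose
it from a rough first estimate, and their main theorem gives matching finite
sample bounds for this procedure.

The difficulty is that the estimate is fitted under $\Gamma$ and scored under
$U$. In~\cite{CKNS} this is handled by their Lemma~4, which extends Theorem~5.1
of~\cite{FGKS} to an arbitrary scoring function and is stated without proof. The
extension is not automatic. If $A$ is an empirical Hessian, a Taylor expansion
produces the matrix $A^{-1}I_UA^{-1}$. Closeness of $A$ to $I_\Gamma$ in the
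semidefinite order does not make this matrix equally close to
$I_\Gamma^{-1}I_UI_\Gamma^{-1}$.

We avoid that comparison by conditioning on the queried examples. In the models
of~\cite{CKNS} the Hessian does not depend on the labels. The empirical Hessian
$A$ at $\theta^*$ is therefore fixed by the conditioning, and the empirical
gradient $g$ has covariance exactly $A/m$. The Newton step $-A^{-1}g$ then has
covariance $A^{-1}/m$, and only $\Tr(A^{-1}I_U)$ remains, which is monotone in
$A$. A contraction argument shows that the estimate is close to this Newton step.
The same argument, in a different norm, handles the first estimate. Beyond
textbook facts we use only two standard tail bounds for sums of independent terms.

\subsection{Related Work}

The closest work is~\cite{CKNS}, together with the analysis of Frostig, Ge,
Kakade and Sidford~\cite{FGKS} on which it relies. The model, the algorithm, the
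division of the analysis into two stages and the final comparison of sampling
distributions all come from~\cite{CKNS}.

The same trace criterion is studied asymptotically by Sourati et al.~\cite{Sourati}.
Ge et al.~\cite{Ge} bound the error under covariate shift by it for general
models, and Chen and Biros~\cite{FIRAL} give two-sided bounds for multinomial
logistic regression. Ostrovskii and Bach~\cite{OB} use self-concordance to
localize $M$-estimators when there is no shift. These finite sample results hold
with high probability and up to constant or logarithmic factors, so they do not
give the leading constant needed here.

Our ingredients are classical. Locating a maximum likelihood estimate through
Kantorovich's analysis of Newton's method goes back at least to
Haberman~\cite{Haberman}. Lemma~\ref{lem:newton} is the general-norm form of
Theorem~2.1 of Kuchibhotla~\cite{Kuchibhotla}, who credits Yuan and Jennrich; we
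include its short proof. A fixed point argument on a region with two radii, as in
Lemma~\ref{lem:pilot}, is used by Li and Xu~\cite{LiXu} for paired comparisons.
Conditioning on the examples is the usual device in random design least
squares~\cite{HKZ}. Our contribution is to show that these tools suffice for the
whole theorem.

\section{The Model}

Let $U=\{x_1,\dots,x_n\}$ be the pool, and write $U$ also for the uniform
distribution on it. The models are $p(y|x,\theta)$ with
$\theta\in\Theta\subseteq\R^d$. Each query at $x$ returns an independent label
from $p(y|x,\theta^*)$, and an example may be queried repeatedly. Put
$L(y|x,\theta)=-\log p(y|x,\theta)$ and
\[
L_U(\theta)=\E_{X\sim U,\;Y\sim p(\cdot|X,\theta^*)}\,L(Y|X,\theta),
\qquad
\Err(\theta)=L_U(\theta)-L_U(\theta^*).
\]
The error $\Err$ is an average of Kullback--Leibler divergences, so it is
nonnegative.

\begin{condition}\label{cond}
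The Hessian $I(x,\theta)=\nabla_\theta^2L(y|x,\theta)$ does not depend on $y$.
\end{condition}

For a distribution $\Gamma$ on the pool, let
\[
I_\Gamma(\theta)=\E_{X\sim\Gamma}I(X,\theta),\qquad
\tau^2(\Gamma,\theta)=\Tr\big(I_\Gamma(\theta)^{-1}I_U(\theta)\big),
\]
with $\tau^2=\infty$ if $I_\Gamma(\theta)$ is singular. We abbreviate
$\tau^2(\Gamma)=\tau^2(\Gamma,\theta^*)$ and $H=I_U(\theta^*)$, and write
$\|z\|_M=(z^\top Mz)^{1/2}$.

\section{Algorithm}

Fix a closed set $\calD$ of distributions on the pool, with $U\in\calD$. The
algorithm of~\cite{CKNS} is as follows.
\begin{enumerate}
\item Query $m_1$ independent draws from $U$, and let $\theta_1$ be their maximum
likelihood estimate over $\Theta$.
\item Let $\Gamma_1$ minimize $\tau^2(\Gamma,\theta_1)$ over $\Gamma\in\calD$.
\item Query $m_2$ independent draws from $\Gammabar=\alpha\Gamma_1+(1-\alpha)U$,
where $\alpha=1-m_2^{-1/6}$. Output their maximum likelihood estimate $\theta_2$.
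\end{enumerate}
The main case is the one where $\calD$ contains all distributions. The program
printed in~\cite{CKNS} caps each weight at $1/m_2$, which is another choice of
$\calD$. Our proof covers both.

\section{Performance Guarantees}

We use the regularity conditions of~\cite{CKNS}. They are required for all
$x\in U$ and all labels $y$.

\begin{assumption}\label{ass:reg}
\leavevmode
\begin{enumerate}
\item $L(y|x,\cdot)$ is convex on a convex set containing $\Theta$, and three
times differentiable in the interior of $\Theta$.
\item $\Theta$ is compact, with $\theta^*$ in its interior.
\item The smallest eigenvalue $\sigma$ of $H$ is positive.
\item For all $\theta,\theta'$ in a neighborhood $B$ of $\theta^*$,
\[
\big\|H^{-1/2}\big(I(x,\theta)-I(x,\theta')\big)H^{-1/2}\big\|_2
\le L_3\|\theta-\theta'\|_H .
\]
\item $\|\nabla L(y|x,\theta^*)\|_{H^{-1}}\le L_1$ almost surely, and
$I(x,\theta^*)\preceq L_2H$.
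\item $|L(y|x,\theta)|\le R$ on $\Theta$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:sc}
For $\theta\in\Theta$, we have
$\pm\big(I(x,\theta)-I(x,\theta^*)\big)\preceq
L_4\|\theta-\theta^*\|_2\,I(x,\theta^*)$.
\end{assumption}

\begin{definition}
The optimal sampling distribution $\Gamma^*$ is a minimizer of $\tau^2(\Gamma)$
over $\calD$.
\end{definition}

Fix $\rho>0$ such that the ball $\|\theta-\theta^*\|_H\le\rho$ lies in $B$ and in
the interior of $\Theta$. For $0<c\le1$, set
\[
\epsilon(c,m)=24\Big(\frac{L_1L_3}{c^2}+\sqrt{\frac{L_2}{c}}\Big)
\sqrt{\frac{\log 2dm}{m}},
\qquad
r(c,m)=\frac{12L_1}{c}\sqrt{\frac{\log 2dm}{m}} .
\]

\begin{theorem}\label{thm:main}
Let Condition~\ref{cond} and Assumptions~\ref{ass:reg} and~\ref{ass:sc} hold. Put
$\epst=C(L_1L_3+\sqrt{L_2})\sqrt{\log 2dm_2}\,/\,m_2^{1/6}$, where $C$ is a
sufficiently large absolute constant.

\emph{Upper bound.} Let $\beta\ge10$, $0<\delta<1$, and
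\begin{equation}\label{eq:m1}
m_1\ge200\max\Big\{
\Big(L_2+\frac{L_1^2}{\rho^2}+\frac{L_1^2L_4^2}{\sigma}\Big)\log\frac{6d}{\delta},\;
\frac{\beta^2L_4^2}{\delta}\Tr(H^{-1})\Big\}.
\end{equation}
Let $m_2$ be large enough that $\epsilon(c,m_2)\le\frac12$ and $r(c,m_2)\le\rho$
for $c=m_2^{-1/6}$. Then, with probability at least $1-\delta$ over the first
stage,
\begin{equation}\label{eq:upper}
\E[\Err(\theta_2)\mid\theta_1]\le
\Big(1+\frac{2}{\beta-1}\Big)^2(1+\epst)\,\frac{\tau^2(\Gamma^*)}{2m_2}
+\frac{R}{m_2^2}.
\end{equation}

\emph{Lower bound.} Let $\Gamma$ be any distribution with
$I_\Gamma(\theta^*)\succeq cH$, where $0<c\le1$ and $r(c,m_2)\le\rho$. The maximum
likelihood estimate $\thetah_\Gamma$ from $m_2$ draws from $\Gamma$ satisfies
\begin{equation}\label{eq:lower}
\E\,\Err(\thetah_\Gamma)\ge
\Big(1-\frac{\epst}{c^2m_2^{1/3}}\Big)\frac{\tau^2(\Gamma)}{2m_2}
-\frac{L_1^2}{cm_2^2}.
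\end{equation}
\end{theorem}

The theorem and the lemmas below are proved in Appendix~\ref{sec:proofs}.

\subsection{Discussions}

The error terms in \eqref{eq:upper} and \eqref{eq:lower} are those of Theorem~1
of~\cite{CKNS}, and the factor involving $\beta$ has exponent $2$ in place of $4$.
The remaining differences are of two kinds.

\paragraph{Corrections.} Three parts of the printed statement are false as they
stand.
\begin{enumerate}
\item Its leading terms are $\tau^2/m_2$, without the factor $1/2$ from Taylor's
formula. Our upper bound is therefore stronger. The printed lower bound
contradicts the upper half of Lemma~\ref{lem:risk} as $m_2\to\infty$.

\item It caps the weights of $\Gamma_1$ but not those of $\Gamma^*$. We let both
range over the same set. Section~\ref{sec:cap} shows that the bound can fail
otherwise.

\item With $T=\Tr(H^{-1})$, it asks that $m_1$ exceed a constant multiple of
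\begin{equation}\label{eq:printed}
\max\Big\{L_2\log^2d,\;L_1^2\Big(L_3^2+\frac1\sigma\Big)\log^2d,\;
\frac{\diam\Theta}{T},\;\frac{\beta^2L_4^2T}{\delta}\Big\}.
\end{equation}
Condition \eqref{eq:m1} keeps the last term and does not need $L_3$ or
$\diam\Theta$, but it has $L_4^2/\sigma$ in place of $1/\sigma$. This change costs
nothing when $L_4=O(1)$, as in the examples of~\cite{CKNS}. For large $L_4$ it is
a stronger requirement, and Section~\ref{sec:pilot} shows that \eqref{eq:printed}
is then insufficient.
\end{enumerate}

\paragraph{Side conditions.} We also state conditions that~\cite{CKNS} imposes
outside its theorem. Convexity appears in its introduction, and the restriction
on $c$ in its Lemma~1. Its Lemma~4, applied in both stages, requires $m/\log dm$
to exceed constant multiples of $L_2/c$, $L_1^2L_3^2/c^4$ and
$L_1^2/(c\diam(B)^2)$. These are our conditions on $\epsilon$ and $r$ and our term
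$L_1^2/\rho^2$, except that we measure $B$ by an inner radius. In the norm
$\|\cdot\|_{I_\Gamma(\theta^*)}$ of that lemma, $B$ contains the ball of radius
$\sqrt c\rho$ about $\theta^*$. Some condition of this kind is unavoidable:
shrinking $\Theta$ to $\theta^*$ sends the left side of \eqref{eq:lower} to zero
and leaves the right side unchanged.

Our logarithm $\log(6d/\delta)$ asks for no more than the $\log dm_1$ in those
side conditions. If $\beta L_4\diam\Theta\le1$, every $\theta_1$ satisfies the
conclusion of Lemma~\ref{lem:pilot}, and no condition on $m_1$ is needed.
Otherwise, the requirements of~\cite{CKNS} give
$T\le d/\sigma\le L_1^2/\sigma\le m_1$ and
\[
1/\delta\le m_1\diam(\Theta)^2/T\le m_1^3T\le m_1^4 .
\]

\subsection{Proof Outline}

From now on, translate the parameter so that $\theta^*=0$. Take $m$ independent
labelled draws $(X_i,Y_i)$ from a distribution $\Gamma$ with
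$J=I_\Gamma(0)\succeq cH$, where $0<c\le1$. Write $X=(X_1,\dots,X_m)$ and
\[
F(\theta)=\frac1m\sum_{i=1}^mL(Y_i|X_i,\theta),\qquad
g=\nabla F(0),\qquad A=\nabla^2F(0).
\]
Let $\thetah$ minimize $F$ over $\Theta$. When $A$ is invertible, let
$v=-A^{-1}g$ be the Newton step.

\subsubsection{Reducing to One Newton Step}

The first lemma is deterministic. The second collects what we need to know about
the sample.

\begin{lemma}\label{lem:newton}
Let $A$ be invertible, let $\|\cdot\|$ be any norm, and let
$K=\{z:\|z\|\le r\}$ lie in the interior of $\Theta$. Suppose that
$\|v\|\le r/2$ and that, for some $\epsilon\le\frac12$,
\begin{equation}\label{eq:contract}
\|A^{-1}(\nabla^2F(z)-A)h\|\le\epsilon\|h\|
\qquad\text{for all } z\in K,\ h\in\R^d .
\end{equation}
Then $\thetah\in K$ and $\|\thetah-v\|\le\epsilon\|\thetah\|$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $M\succ0$, $0<\epsilon\le1$ and $s>0$.
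\begin{enumerate}
\item[(a)] $A$ is a function of $X$, and
$\E[\|v\|_M^2\mid X]=\Tr(A^{-1}M)/m$ when $A$ is invertible.
\item[(b)] $(1-\epsilon)J\preceq A\preceq(1+\epsilon)J$, except with probability
at most $2d\,e^{-cm\epsilon^2/(3L_2)}$.
\item[(c)] $\|g\|_{H^{-1}}\le s$, except with probability at most
$2e^{-ms^2/(2L_1^2)}$.
\end{enumerate}
\end{lemma}

\subsubsection{Bounding the Second-Stage Error}

Applying Lemma~\ref{lem:newton} in the norm $\|\cdot\|_H$ bounds the error from
both sides at once.

\begin{lemma}\label{lem:risk}
If $\epsilon=\epsilon(c,m)\le\frac12$ and $r=r(c,m)\le\rho$, then
\[
(1-\epsilon)^5\,\frac{\tau^2(\Gamma)}{2m}-\frac{L_1^2}{cm^2}
\;\le\;\E\,\Err(\thetah)\;\le\;
(1-\epsilon)^{-4}\,\frac{\tau^2(\Gamma)}{2m}+\frac{R}{m^2}.
\]
\end{lemma}

\subsubsection{Locating the First Estimate}

Applying Lemma~\ref{lem:newton} in a norm that combines $\|\cdot\|_2$ and
$\|\cdot\|_A$ controls the first stage.

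\begin{lemma}\label{lem:pilot}
Under \eqref{eq:m1}, $L_4\|\theta_1\|_2\le1/\beta$ with probability at least
$1-\delta$.
\end{lemma}

By Assumption~\ref{ass:sc}, Step~2 then minimizes nearly the right criterion, and
the theorem follows.

\section{Illustrative Examples}

The two examples here justify the second and third corrections. They play no part
in the proof of Theorem~\ref{thm:main}.

\subsection{The Cap on the Weights}\label{sec:cap}

Take logistic regression with $d=1$, $\Theta=[-1,1]$ and $\theta^*=0$. Let one
fifth of the pool equal $1$ and the rest equal $0$. Then $\tau^2(U)=1$, and the
unrestricted optimum is $1/5$. If $n=m_2$, the cap forces $\Gamma_1=U$. As
$n\to\infty$, Lemma~\ref{lem:risk} gives $m_2\,\E\,\Err(\theta_2)\to1/2$. The
printed upper bound would make this limit at most $(11/9)^4/5<0.45$.

\subsection{The First-Stage Sample Size}\label{sec:pilot}

We show that \eqref{eq:printed} is insufficient even without the cap, even after
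adding the term $L_1^2/\rho^2$, and even with extra logarithmic factors. Many
nuisance parameters will bias one coordinate of $\theta_1$, as in the example of
Neyman and Scott~\cite{NS}. The bias makes a poor example look informative.

\paragraph{The model.} Let $q$ be a large integer, and set $\beta=10$,
$\delta=\frac12$,
\begin{gather*}
n=D=q^{100},\qquad m_1=q^{90},\qquad k=q^{75},\\
a=q^{-2},\qquad t=q^{-7},\qquad b=q^{-12},\qquad p=q^{-14}.
\end{gather*}
Write $\theta=(s,\mu,\nu)\in\R\times\R^D\times\R^k$. Let $\Theta=B$ be the
Euclidean ball of radius $q^6$ about $\theta^*=0$. Let $N,V,W$ be independent
standard Gaussians of dimensions $1,D,k$, conditioned on $|N|\le1/t$ and
$\|V\|_2,\|W\|_2\le2\sqrt D$. Let $G$ be an independent Bernoulli$(p)$ variable.
The pool has $n-1$ examples of type $0$ and one of type $1$. Their labels at
$\theta^*$ are, respectively,
\[
\big(N,\ \sqrt{1-tN}\,V,\ W\big)
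\qquad\text{and}\qquad
\big(\sqrt2N+aG,\ \sqrt2\,V,\ \sqrt b\,GW\big).
\]
At $\theta$, a label of type $j$ has density $e^{\theta^\top y-\Lambda_j(\theta)}$
with respect to its law at $\theta^*$. The loss is convex and bounded, and its
Hessian is $\nabla^2\Lambda_j$. Gaussian integration gives
\begin{align*}
\Lambda_0&\simeq\tfrac12\big(s-\tfrac t2\|\mu\|_2^2\big)^2
+\tfrac12\|\mu\|_2^2+\tfrac12\|\nu\|_2^2,\\
\Lambda_1&\simeq s^2+\|\mu\|_2^2+\log(1-p+pe^h),
\qquad h=as+\tfrac b2\|\nu\|_2^2 .
\end{align*}
Here $\simeq$ means that the two sides and their first three derivatives agree on
$\Theta$ to within $e^{-q}$. Indeed, tilting shifts each Gaussian by $O(q^6)$, so
the discarded tails have relative weight $e^{-\Omega(q^{14})}$, and
differentiation adds only factors polynomial in $q$. Errors of size $e^{-q}$ are
absorbed in every estimate below.

\paragraph{The constants.} Put $\pi=pe^h/(1-p+pe^h)$ and $\xi=(a,0,b\nu)$, so
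that $\|\xi\|_2=O(q^{-2})$. The two displayed functions have Hessians
\[
\Id+O(t|s|+t\|\mu\|_2)
\qquad\text{and}\qquad
\diag(2,\,2\Id_D,\,\pi b\,\Id_k)+\pi(1-\pi)\xi\xi^\top .
\]
Their third derivatives have norms $O(t)$ and
$O(\pi\|\xi\|_2^3+\pi b\|\xi\|_2)=O(\pi q^{-6})$. Hence
$I_U(\theta)=\Id+O(1/q)$ on $\Theta$, and we may take $L_1=O(q^{50})$, $L_2=O(1)$,
$L_3=O(q^{-6})$ and $\rho=q^6/2$.

For Assumption~\ref{ass:sc}, move first $\nu$ and then $s$ away from zero. Since
$\pi=O(p)$ while $s=0$, the Hessian of type $1$ changes by
$O(pq^{-6}\|\nu\|_2+q^{-6}|s|)$. At zero it is at least $pb\,\Id$. The relative
change of either Hessian is therefore $O(|\theta|_\circ)$, where
\[
|\theta|_\circ^2=q^{40}s^2+q^{-14}\|\mu\|_2^2+q^{12}\|\nu\|_2^2 .
\]
Rescale the coordinates so that the Euclidean norm becomes
$q^{-30}|\cdot|_\circ$. This changes neither the algorithm nor
$L_1,L_2,L_3,\rho,\tau^2$. It gives $L_4=O(q^{30})$, $1/\sigma=O(q^{-20})$,
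$T\asymp q^{27}$ and $\diam\Theta=O(q^{-4})$. So $L_1^2/\rho^2$ and every term of
\eqref{eq:printed} are $O(q^{88}\log^2q)$, whereas $m_1=q^{90}$.

\paragraph{The failure.} Return to the original coordinates. With probability
$1-o(1)$, the first stage sees only type $0$, and its mean label
$(\bar y_1,\bar y_2,\bar y_3)$ has $|\bar y_1|,\|\bar y_3\|_2\le1$ and
$\|\bar y_2\|_2^2\sim D/m_1=q^{10}$. For the displayed form of $\Lambda_0$, the
likelihood equations have the solution
\[
\mu=\frac{\bar y_2}{1-t\bar y_1},\qquad \nu=\bar y_3,\qquad
s=\bar y_1+\tfrac t2\|\mu\|_2^2\sim\tfrac12q^3 .
\]
This point is inside $\Theta$, and by strong convexity $\theta_1$ is within
$O(e^{-q})$ of it. Thus $\pi=1-e^{-\Omega(q)}$ at $\theta_1$, and
$M=\nabla^2\Lambda_1(\theta_1)$ equals $\diag(2,2\Id_D,b\,\Id_k)$ up to
$e^{-\Omega(q)}$.

The criterion of Step~2 is a convex function of the total weight on type $0$. Its
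derivative at weight zero is
\[
(1+o(1))\Tr(M^{-1})-(1+o(1))\Tr(M^{-2})
=\big(\tfrac12-\tfrac14+o(1)\big)D>0,
\]
because $k/b^2=D/q$. So $\Gamma_1$ puts all its weight on type $1$. At $\theta^*$
this gives
\[
\tau^2(\Gamma_1)\ge(1-o(1))\frac{k}{pb}\sim qD,
\qquad\text{while}\qquad
\tau^2(\Gamma^*)\le\tau^2(U)=d\sim D .
\]
Fix $q$ and let $m_2\to\infty$. By Lemma~\ref{lem:risk},
$m_2\,\E[\Err(\theta_2)\mid\theta_1]\to\tau^2(\Gamma_1)/2$. This exceeds the
printed upper bound by a factor of order $q$.

\section{Conclusion}

The rate of two-stage active maximum likelihood estimation follows from a
contraction around one Newton step and the exact conditional covariance of that
step. Condition~\ref{cond} is what makes the covariance exact. We do not know an
equally short argument, with the same error terms, for models whose Hessian
depends on the label.

\appendix
\section{Proofs}\label{sec:proofs}

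We quote two tail bounds for averages of $m$ independent terms.
\begin{itemize}
\item \emph{Matrix Chernoff}~\cite[Theorem~1.1]{Tropp}. If the $d\times d$
matrices $M_i$ satisfy $0\preceq M_i\preceq b\,\Id$ and $\E M_i=\Id$, then for
$0<\epsilon\le1$,
\[
\Pr\Big(\Big\|\frac1m\sum_iM_i-\Id\Big\|_2>\epsilon\Big)
\le2d\,e^{-m\epsilon^2/(3b)} .
\]
\item \emph{Vector Hoeffding}~\cite[Theorem~3.5]{Pinelis}. If the vectors $Z_i$ in
a Euclidean space satisfy $\E Z_i=0$ and $\|Z_i\|\le b$, then for $s>0$,
\[
\Pr\Big(\Big\|\frac1m\sum_iZ_i\Big\|>s\Big)\le2e^{-ms^2/(2b^2)} .
\]
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Let $\Phi(z)=z-A^{-1}\nabla F(z)$. Then $\Phi(0)=v$, and $\Phi$ is
$\epsilon$-Lipschitz on $K$ by \eqref{eq:contract}. So $\Phi$ is a contraction of
$K$ into itself, and has a fixed point $u\in K$. At this point $\nabla F(u)=0$,
and $\nabla^2F(u)$ is nonsingular by \eqref{eq:contract}. Since $F$ is convex, $u$
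is its unique minimizer, so $u=\thetah$. Finally,
$\|u-v\|=\|\Phi(u)-\Phi(0)\|\le\epsilon\|u\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix $x$, and let $Z=\nabla L(Y|x,0)$ with $Y\sim p(\cdot|x,0)$. For
$\|\theta\|_H\le\rho$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
L(Y|x,\theta)-L(Y|x,0)=\theta^\top Z+D_x(\theta),\qquad
D_x(\theta)=\int_0^1(1-t)\,\theta^\top I(x,t\theta)\,\theta\,dt .
\end{equation}
By Condition~\ref{cond}, $D_x$ is not random. Since $p(\cdot|x,\theta)$ integrates
to one, $\E e^{-\theta^\top Z}=e^{D_x(\theta)}$. As $Z$ is bounded, we may compare
terms of first and second order at $\theta=0$. This yields the usual identities
$\E Z=0$ and $\E ZZ^\top=I(x,0)$.

Now $A=\frac1m\sum_iI(X_i,0)$, and the labels are independent given $X$. Hence
$\E[gg^\top\mid X]=A/m$ and $\E[vv^\top\mid X]=A^{-1}/m$, which gives~(a). Part~(b)
is the matrix Chernoff bound for $M_i=J^{-1/2}I(X_i,0)J^{-1/2}$, with $b=L_2/c$.
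Part~(c) is the vector Hoeffding bound in the norm $\|\cdot\|_{H^{-1}}$, with
$b=L_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Averaging $I(x,0)\preceq L_2H$ over $U$ shows that $L_2\ge1$. Hence
$\epsilon\ge(cm)^{-1/2}$, and so $cm\ge4$. Consider the events
\[
G_1=\{(1-\epsilon)J\preceq A\preceq(1+\epsilon)J\},\qquad
G_2=\{\|g\|_{H^{-1}}\le cr/4\}.
\]
By Lemma~\ref{lem:sample} and the definitions of $\epsilon$ and $r$, each fails
with probability at most $2d(2dm)^{-3}\le1/(4m^3)\le\epsilon$. The event $G_1$
depends only on $X$, and $\Tr(A^{-1}H)$ is decreasing in $A$. So
Lemma~\ref{lem:sample}(a), together with $1+\epsilon\le(1-\epsilon)^{-1}$, gives
\begin{equation}\label{eq:moment}
(1-\epsilon)^2\,\frac{\tau^2(\Gamma)}{m}
\le\E\big[\|v\|_H^2\,\mathbf 1_{G_1}\big]
\le(1-\epsilon)^{-1}\,\frac{\tau^2(\Gamma)}{m}.
\end{equation}

On $G_1$ we have $A\succeq cH/2$, and so
$\|A^{-1}w\|_H\le\frac2c\|w\|_{H^{-1}}$ for every $w$. On $G_1\cap G_2$ this gives
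$\|v\|_H\le r/2$. With the Lipschitz assumption it also gives, for $\|z\|_H\le r$,
\[
\|A^{-1}(\nabla^2F(z)-A)h\|_H\le\frac{2L_3r}{c}\|h\|_H\le\epsilon\|h\|_H .
\]
By Lemma~\ref{lem:newton}, $\|\thetah\|_H\le r$ and
$\|\thetah-v\|_H\le\epsilon\|\thetah\|_H$. On the ball of radius $r$, the matrix
$I_U(\theta)$ lies between $(1-\epsilon)H$ and $(1+\epsilon)H$. Averaging
\eqref{eq:taylor} over labels and over $U$ thus shows that
$\big|2\Err(\theta)-\|\theta\|_H^2\big|\le\epsilon\|\theta\|_H^2$ there. Therefore
\begin{equation}\label{eq:compare}
(1-\epsilon)^3\|v\|_H^2\le2\Err(\thetah)\le(1-\epsilon)^{-3}\|v\|_H^2
\qquad\text{on } G_1\cap G_2 .
\end{equation}

Take expectations in \eqref{eq:compare} and use \eqref{eq:moment}. For the upper
bound, $\Err\le2R$, so the complement of $G_1\cap G_2$ contributes at most
$R/m^3$. For the lower bound, $\Err\ge0$ everywhere, and $\|v\|_H\le2L_1/c$ on
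$G_1$. Replacing $G_1$ by $G_1\cap G_2$ in \eqref{eq:moment} therefore loses at
most $L_1^2/(c^2m^3)\le L_1^2/(cm^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Here $\Gamma=U$, $c=1$ and $m=m_1$, and we may assume $L_4>0$. Let
$s=\frac13\min\{\rho,\sqrt\sigma/L_4\}$. With probability at least $1-\delta$,
\[
A\succeq H/2,\qquad\|g\|_{H^{-1}}\le s/3,\qquad\beta L_4\|v\|_2\le1/2 .
\]
Indeed, by \eqref{eq:m1} and Lemma~\ref{lem:sample}(b,c), the first two each fail
with probability at most $\delta/3$. By Lemma~\ref{lem:sample}(a) and Markov's
inequality, the first holds and the third fails with probability at most
$8\beta^2L_4^2\Tr(H^{-1})/m\le\delta/3$.

Suppose all three hold, and let $K$ be the unit ball of the norm
\[
\|z\|=\max\{\beta L_4\|z\|_2,\ \|z\|_A/s\}.
\]
Points of $K$ have $\|z\|_H\le\sqrt2s\le\rho$, so $K$ is interior to $\Theta$.
Also $\|v\|_A=\|g\|_{A^{-1}}\le\sqrt2s/3$, so $\|v\|\le\frac12$. For $z\in K$,
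Assumption~\ref{ass:sc} gives $\pm(\nabla^2F(z)-A)\preceq A/\beta$. Hence
$w=A^{-1}(\nabla^2F(z)-A)h$ satisfies
\[
\frac{\|w\|_A}{s}\le\frac{\|h\|_A}{\beta s}\le\frac{\|h\|}{\beta},
\qquad
\beta L_4\|w\|_2\le\beta L_4\sqrt{\frac2\sigma}\,\|w\|_A\le\frac{\sqrt2}{3}\|h\| .
\]
Thus \eqref{eq:contract} holds with $\epsilon=\frac12$, and
Lemma~\ref{lem:newton} gives $\theta_1\in K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Lower bound.} Let $\epsilon=\epsilon(c,m_2)$. For $C\ge120$ we have
$5\epsilon\le\epst/(c^2m_2^{1/3})$. If $\epsilon>\frac12$, the right side of
\eqref{eq:lower} is negative and there is nothing to prove. Otherwise apply
Lemma~\ref{lem:risk} and $(1-\epsilon)^5\ge1-5\epsilon$.

\textbf{Upper bound.} On the event of Lemma~\ref{lem:pilot},
Assumption~\ref{ass:sc} gives
\[
(1-1/\beta)\,I(x,0)\preceq I(x,\theta_1)\preceq(1+1/\beta)\,I(x,0)
\qquad\text{for all } x\in U .
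\]
For every $\Gamma$, the values $\tau^2(\Gamma,\theta_1)$ and $\tau^2(\Gamma)$ are
then within a factor $\kappa=\frac{\beta+1}{\beta-1}=1+\frac2{\beta-1}$ of each
other. By the choice of $\Gamma_1$,
\[
\tau^2(\Gamma_1)\le\kappa\,\tau^2(\Gamma_1,\theta_1)
\le\kappa\,\tau^2(\Gamma^*,\theta_1)\le\kappa^2\tau^2(\Gamma^*).
\]
Since $I_{\Gammabar}(0)\succeq\alpha I_{\Gamma_1}(0)$, we get
$\tau^2(\Gammabar)\le\kappa^2\tau^2(\Gamma^*)/\alpha$. Since
$I_{\Gammabar}(0)\succeq cH$ with $c=m_2^{-1/6}$, Lemma~\ref{lem:risk} applies to
$\Gammabar$ conditionally on the first stage. With $\epsilon=\epsilon(c,m_2)$, it
gives
\[
\E[\Err(\theta_2)\mid\theta_1]\le
\frac{\kappa^2}{\alpha(1-\epsilon)^4}\cdot\frac{\tau^2(\Gamma^*)}{2m_2}
+\frac{R}{m_2^2}.
\]
Finally, $\epsilon\le\frac12$ and $m_2\ge4$, so
$\alpha^{-1}(1-\epsilon)^{-4}=1+O(\epsilon+m_2^{-1/6})$. Both $\epsilon$ and
$m_2^{-1/6}$ are at most $24\,\epst/C$, so this factor is at most $1+\epst$ when
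$C$ is large enough.
\end{proof}

\end{document}
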